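# A Short Proof of the Minimal Invariant Multi-Set Theorem for Stable Constrained Switching Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete time linear systems whose switching follows the walks of a finite, strongly connected graph. The nominal dynamics are stable, and the additive disturbances lie in compact convex neighbourhoods of the origin. Athanasopoulos, Smpoukis and Jungers showed that the multi-sets reachable from the origin converge, at an explicit rate, to the minimal compact invariant multi-set. First, we prove this theorem, with the same constants, by three applications of one elementary set inclusion. The proof needs no completeness of the Hausdorff metric, no fixed point theorem, no Lyapunov norm and no expansion along walks. Second, we derive the two companion results from the same inclusion. One gives invariant outer approximations, with an index corrected. The other gives finite determination of the maximal admissible invariant multi-set, when the minimal one lies in the interior of compact convex state constraints.

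## 1 Introduction

The stability of switching systems and the invariant sets of linear systems are both classical subjects, see Liberzon (2003), Jungers (2009) and Blanchini and Miani (2008). Rules on the switching signal, such as dwell times, are conveniently encoded by a labelled directed graph (Dai, 2012; Philippe et al., 2016). A stable system of this kind may have expanding modes, and then it need not have a bounded invariant set. Athanasopoulos, Smpoukis and Jungers (2017), cited below as [ASJ], therefore attach one set to each node and study *invariant multi-sets*. Their main result, Theorem 1, states that the forward reachability sequence converges, bounds the number of iterations needed for a given accuracy, and identifies the limit as the minimal compact invariant multi-set.

Table 1 lists three established ways of proving such a statement. The proof in [ASJ] expands the reachable sets along all walks and shows that they form a Cauchy sequence, in the tradition of Kolmanovsky and Gilbert (1998). The second way is the contraction principle on a space of compact sets. It goes back to Hutchinson (1981) and, for graphs, to Mauldin and Williams (1988), and it was applied to invariance by Raković (2007) and Artstein and Raković (2008). The third way takes the closure of the set of all reachable states, as Della Rossa et al. (2022, Theorem 1) do for arbitrary switching in continuous time. In a related result, Wang and Axehill (2026) identify the minimal closed invariant set of a linear difference inclusion as a Kuratowski upper limit.

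| Argument | Preparation | Existence of the limit | Minimality | Iteration bound |
|---|---|---|---|---|
| [ASJ] | Expansion along all walks | Completeness of the Hausdorff metric | Contradiction, along a solution that revisits a node | Summation and passage to the limit |
| Contraction | Contractive norms at the nodes, or a power of the mapping | Completeness and Banach's theorem | Attractivity of the fixed point | Conversion back to the given constants |
| Closure | Converse Lyapunov norm, concatenation of signals | Monotone convergence of compact sets | A solution tending to the origin | Separate argument needed |
| This note | Fact 1 | An explicit intersection | Fact 1 | Built into the intersection |

*Table 1. What each argument relies on.*

The contributions of this note are as follows.

- We prove Theorem 1 of [ASJ] in full, under its assumptions on the disturbances, the stability and the graph. The only auxiliary statement is Fact 1, which is the identity $A(x+y)+w=(Ax+w)+Ay$ written for multi-sets. It shows that the increasing reachable sets become *decreasing* once each is enlarged by its claimed error. We define the limit as the intersection of the enlarged sets, which gives existence, compactness and the error bound together. Invariance and minimality each take one more application of Fact 1.
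- We deduce Theorems 2 and 3 of [ASJ] in a few lines each. The former needs a correction of one index, without which it fails (Example 2). The latter assumes, as in [ASJ], that the minimal multi-set lies in the interior of the constraints.

The ingredients are familiar, and what we claim is the shorter route. Superposition along a single switching sequence appears in [ASJ, Fact 3], where it serves for graph reductions. Our estimate (A.1) corresponds to [ASJ, Proposition 2]. The enlarged reachable sets are used as outer bounds for a single matrix by Sun et al. (2025), and intersecting them imitates the nested interval argument of elementary analysis. None of these results is assumed below.

**Outline:** Section 2 fixes the setting and states Fact 1. Sections 3 and 4 treat the minimal and the maximal invariant multi-set, and Section 5 concludes. All proofs are in the Appendix, the main one being A.1–A.2.

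## 2 Preliminaries

Fix any norm on $\mathbb R^n$, and let $\mathbb B(r)$ be its closed ball of radius $r$ centred at the origin. The symbol $\oplus$ denotes Minkowski addition, so that $\mathbb B(r)\oplus\mathbb B(s)=\mathbb B(r+s)$. The Hausdorff distance between two nonempty compact sets is the least $r$ for which each lies in the sum of the other with $\mathbb B(r)$. A *C-set* is a compact convex neighbourhood of the origin.

### 2.1 System and assumptions

Let $\mathcal G(\mathcal V,\mathcal E)$ be a finite directed graph with at least one edge. An edge $(s,j,\sigma)$ leads from node $s$ to node $j$ and has a label $\sigma\in\{1,\dots,N\}$. Each label carries a matrix $A_\sigma\in\mathbb R^{n\times n}$ and a disturbance set $\mathcal W_\sigma\subset\mathbb R^n$. Each node carries a constraint set $\mathcal X^j\subset\mathbb R^n$. The solutions $(x(\cdot),z(\cdot))$ of the System satisfy

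$$
x(t+1)=A_{\sigma(t)}x(t)+w(t),\qquad w(t)\in\mathcal W_{\sigma(t)},\qquad (z(t),z(t+1),\sigma(t))\in\mathcal E. \tag{1}
$$

The constrained joint spectral radius (Dai, 2012) is $\check\rho=\lim_{l\to\infty}\max\|A_{\sigma_l}\cdots A_{\sigma_1}\|^{1/l}$, where the maximum is over the label sequences of the walks of length $l$. The assumptions are those of [ASJ], with the same numbering.

**Assumption 1 (State constraints).** Every $\mathcal X^j$ is a C-set.

**Assumption 2 (Disturbances).** Every $\mathcal W_\sigma$ is a C-set.

**Assumption 3 (Stability).** $\check\rho<1$.

**Assumption 4 (Connectedness).** Every node of $\mathcal G$ can be reached from every other node.

### 2.2 Invariant multi-sets

A *multi-set* is a family $\mathcal S=\{\mathcal S^j\}_{j\in\mathcal V}$ of subsets of $\mathbb R^n$. Inclusions, sums, multiples, intersections, limits, closedness and compactness are understood node by node. A single set, such as $\{0\}$ or $\mathbb B(r)$, also stands for the multi-set that has this set at every node.

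**Definition 1.** A multi-set $\mathcal S$ is *invariant* if every solution of (1) with $x(0)\in\mathcal S^{z(0)}$ satisfies $x(t)\in\mathcal S^{z(t)}$ for all $t\ge0$. It is *admissible* if $\mathcal S\subseteq\mathcal X$. The *minimal compact* invariant multi-set is the least nonempty compact invariant multi-set with respect to inclusion. The *maximal admissible* invariant multi-set is the greatest admissible invariant one.

The word "nonempty" is unambiguous here. Invariance carries nonemptiness along edges, so under Assumption 4 either all members of an invariant multi-set are empty or none is.

### 2.3 Reachability mappings

The one-step forward mappings, with and without disturbances, are

$$
\Phi(\mathcal S)^j:=\bigcup_{(s,j,\sigma)\in\mathcal E}\left(A_\sigma\mathcal S^s\oplus\mathcal W_\sigma\right),\qquad
\Psi(\mathcal S)^j:=\bigcup_{(s,j,\sigma)\in\mathcal E}A_\sigma\mathcal S^s. \tag{2}
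$$

Both preserve inclusions, and we write $\Phi^l,\Psi^l$ for their iterates. Since invariance can be checked one step at a time, $\mathcal S$ is invariant exactly when $\Phi(\mathcal S)\subseteq\mathcal S$.

**Fact 1.** *If three multi-sets satisfy $\mathcal S\subseteq\mathcal K\oplus\mathcal Y$, then*

$$
\Phi^l(\mathcal S)\subseteq\Phi^l(\mathcal K)\oplus\Psi^l(\mathcal Y)\qquad\text{for all } l\ge0 .
$$

### 2.4 Stability metrics

Under Assumption 3, pick $\rho_0\in(\check\rho,1)$. For all large $l$, every product along a walk of length $l$ has induced norm at most $\rho_0^l$. A constant $\Gamma_0\ge1$ covers the finitely many remaining products, so

$$
\Psi^l(\mathbb B(r))\subseteq\mathbb B(\Gamma_0\rho_0^l\,r)\qquad\text{for all } l\ge0,\ r\ge0. \tag{3}
$$

From now on, $(\Gamma_0,\rho_0)$ is any pair with $\Gamma_0\ge1$ and $\rho_0\in(0,1)$ that satisfies (3).

Let $\alpha$ be the least radius such that $\mathbb B(\alpha)$ contains every $\mathcal W_\sigma$. Put $\mathcal N_0:=\Phi(\{0\})$ and $\mathcal N_l:=\Psi^l(\mathcal N_0)$. The iteration bound will hold for every pair $\Gamma\ge1$, $\rho\in(0,1)$ such that

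$$
\mathcal N_l\subseteq\mathbb B(\alpha\Gamma\rho^l)\qquad\text{for all } l\ge0. \tag{4}
$$

Since $\mathcal N_0\subseteq\mathbb B(\alpha)$, the pair $(\Gamma_0,\rho_0)$ satisfies (4). So does every pair with $\mathcal N_l\subseteq\Gamma\rho^l\mathcal N_0$ for all $l$, which is the hypothesis in [ASJ, Theorem 1(ii)].

## 3 The minimal invariant multi-set

### 3.1 Inner $\epsilon$-approximations

The forward reachability sequence is

$$
\mathcal F_0:=\{0\},\qquad \mathcal F_{l+1}:=\Phi(\mathcal F_l). \tag{5}
$$

Under Assumption 2, each $\mathcal F_l^j$ is a finite union of compact sets and hence compact.

**Theorem 1** ([ASJ, Theorem 1]). *Let Assumptions 2–4 hold.*

*(i) The sequence (5) converges in the Hausdorff distance to a compact multi-set $\mathcal F_\infty$.*

*(ii) Let $(\Gamma,\rho)$ satisfy (4), and let $\epsilon>0$. For every nonnegative integer $l\ge\left\lceil\log_\rho\frac{\epsilon(1-\rho)}{\alpha\Gamma}\right\rceil$,*

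$$
\mathcal F_l\subseteq\mathcal F_\infty\subseteq\mathcal F_l\oplus\mathbb B(\epsilon).
$$

*(iii) The multi-set $\mathcal F_\infty$ is invariant and lies in every nonempty closed invariant multi-set. In particular, it is the minimal compact invariant multi-set.*

**Remark 1.** From Assumption 2, the proof uses only that the disturbance sets are compact and contain the origin. Assumption 1, which is listed in [ASJ, Theorem 1], is not needed.

**Example 1.** Take one node and $x(t+1)=\frac12x(t)+w(t)$, with $\mathcal W=[-1,1]$. Then $\mathcal F_l=(2-2^{1-l})\mathcal W$ and $\mathcal F_\infty=[-2,2]$. With $\alpha=\Gamma=1$ and $\rho=\frac12$, their distance is exactly $\alpha\Gamma\rho^l/(1-\rho)$, so the bound in (ii) is attained. The open interval $(-2,2)$ is also invariant, so closedness cannot be dropped from (iii).

### 3.2 Invariant outer $\epsilon$-approximations

The scaling in the next statement is due to Raković et al. (2005) for a single matrix. It was carried over to graphs in [ASJ, Theorem 2].

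**Theorem 2.** *Let Assumptions 2–4 hold. Let $k\ge1$ and $\lambda\in(0,1)$ satisfy*

$$
\mathcal N_k^j\subseteq\lambda\mathcal W_\sigma\qquad\text{for every }(s,j,\sigma)\in\mathcal E, \tag{6}
$$

*and put $\mathcal D:=\frac1{1-\lambda}\mathcal F_k$.*

*(i) The multi-set $\mathcal D$ is invariant.*

*(ii) If also $\frac\lambda{1-\lambda}\mathcal F_k\subseteq\mathbb B(\epsilon)$, then $\mathcal F_\infty\subseteq\mathcal D\subseteq\mathcal F_\infty\oplus\mathbb B(\epsilon)$. For each $\epsilon>0$, some pair $(k,\lambda)$ meets both conditions.*

The statement in [ASJ] has the same condition (6), but $\mathcal F_{k-1}$ in place of $\mathcal F_k$. The change of index is necessary.

**Example 2.** In Example 1, condition (6) holds with $\lambda=2^{-k}$. The interval $\frac1{1-\lambda}\mathcal F_{k-1}$ has radius $2(1-2^{1-k})/(1-2^{-k})<2$. It does not contain $\mathcal F_\infty$, so it is not invariant for any $k\ge1$.

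## 4 The maximal invariant multi-set

The backward reachability sequence starts from $\mathcal B_0:=\mathcal X$ and continues by

$$
\mathcal B_{l+1}^j:=\left\{x\in\mathcal X^j:\ A_\sigma x+w\in\mathcal B_l^d\ \text{ for all }(j,d,\sigma)\in\mathcal E,\ w\in\mathcal W_\sigma\right\}. \tag{7}
$$

**Theorem 3** (cf. [ASJ, Theorem 3]). *Let Assumptions 1–4 hold, and suppose that $\mathcal F_\infty^j\subseteq\operatorname{int}\mathcal X^j$ for all $j$. By compactness, choose $\delta,c>0$ with $\mathcal F_\infty\oplus\mathbb B(\delta)\subseteq\mathcal X\subseteq\mathbb B(c)$. Let $(\Gamma_0,\rho_0)$ satisfy (3), and put*

$$
\bar k:=\left\lfloor\log_{\rho_0}\frac{\delta}{\Gamma_0c}\right\rfloor .
$$

*(i) We have $\bar k\ge0$, and $\mathcal B_l=\mathcal B_{\bar k}$ for all $l\ge\bar k$.*

*(ii) The multi-set $\mathcal B_{\bar k}$ is the maximal admissible invariant multi-set.*

**Remark 2.** Let $\mathbb B(R_j)$ be the largest ball inside $\mathcal X^j$, and let $\mathbb B(r_j)$ be the smallest ball containing $\mathcal F_\infty^j$. The bound in [ASJ] is defined only when $\min_j(R_j-r_j)>0$. In that case this number is a valid choice of $\delta$, and we recover the bound, with $\bar k=0$ allowed. The underlying idea, that constraints at late times are redundant, is that of Kolmanovsky and Gilbert (1998). Wang and Axehill (2026) also use a containment margin, for difference inclusions.

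## 5 Conclusions

Under the assumptions of [ASJ], the minimal invariant multi-set theorem follows by applying Fact 1 to three pairs of multi-sets. Comparing $\mathcal F_1$ with $\mathcal F_0$ gives the limit and the iteration bound. Comparing $\mathcal F_\infty$ with $\mathcal F_l$ gives invariance. Comparing $\mathcal F_0$ with a closed invariant multi-set gives minimality. A fourth comparison, of $\mathcal X$ with $\mathcal F_0$, gives Theorem 3. We have not revisited the graph reductions and lifts of [ASJ], which are developed in Athanasopoulos and Jungers (2018).

## Appendix A. Proofs

### A.1 Proof of Fact 1

A point of $\Phi(\mathcal S)^j$ has the form $A_\sigma(x+y)+w$, with $(s,j,\sigma)\in\mathcal E$, $x\in\mathcal K^s$, $y\in\mathcal Y^s$ and $w\in\mathcal W_\sigma$. It equals $(A_\sigma x+w)+A_\sigma y$, so $\Phi(\mathcal S)\subseteq\Phi(\mathcal K)\oplus\Psi(\mathcal Y)$. This inclusion has the same form as the hypothesis, so the step can be repeated $l$ times. $\blacksquare$

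### A.2 Proof of Theorem 1

Fix a pair satisfying (4), and put $\epsilon_l:=\alpha\Gamma\rho^l/(1-\rho)$. Thus $\epsilon_l-\epsilon_{l+1}=\alpha\Gamma\rho^l$.

(i), (ii) Every node has an incoming edge and every $\mathcal W_\sigma$ contains the origin, so $\mathcal F_0\subseteq\mathcal F_1=\mathcal F_0\oplus\mathcal N_0$. Applying $\Phi^l$, and using Fact 1 and (4), we get

$$
\mathcal F_l\subseteq\mathcal F_{l+1}\subseteq\mathcal F_l\oplus\mathcal N_l\subseteq\mathcal F_l\oplus\mathbb B(\epsilon_l-\epsilon_{l+1}). \tag{A.1}
$$

Hence the multi-sets $\mathcal F_l$ increase, while their compact supersets $\mathcal F_l\oplus\mathbb B(\epsilon_l)$ decrease. Each of the former therefore lies in all of the latter, and the compact multi-set $\mathcal F_\infty:=\bigcap_{m\ge0}\left(\mathcal F_m\oplus\mathbb B(\epsilon_m)\right)$ satisfies

$$
\mathcal F_l\subseteq\mathcal F_\infty\subseteq\mathcal F_l\oplus\mathbb B(\epsilon_l)\qquad\text{for all } l\ge0. \tag{A.2}
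$$

Since $\epsilon_l\to0$, this proves (i). Being the limit, $\mathcal F_\infty$ does not depend on the chosen pair. The condition on $l$ in (ii) says that $\epsilon_l\le\epsilon$, so (A.2) also proves (ii).

(iii) Apply $\Phi$ to the right inclusion in (A.2). By Fact 1 and (3),

$$
\Phi(\mathcal F_\infty)\subseteq\mathcal F_{l+1}\oplus\Psi(\mathbb B(\epsilon_l))\subseteq\mathcal F_\infty\oplus\mathbb B(\Gamma_0\rho_0\,\epsilon_l). \tag{A.3}
$$

Next, let $\mathcal K$ be a nonempty closed invariant multi-set. Its members are nonempty, so $\mathcal F_0\subseteq\mathcal K\oplus\mathbb B(r)$ for some $r$. By (A.2), Fact 1, the inclusion $\Phi^l(\mathcal K)\subseteq\mathcal K$ and (3),

$$
\mathcal F_\infty\subseteq\Phi^l(\mathcal F_0)\oplus\mathbb B(\epsilon_l)\subseteq\mathcal K\oplus\mathbb B(\Gamma_0\rho_0^l\,r+\epsilon_l). \tag{A.4}
$$

The radii in (A.3) and (A.4) tend to zero as $l\to\infty$, and $\mathcal F_\infty$ and $\mathcal K$ are closed. Therefore $\Phi(\mathcal F_\infty)\subseteq\mathcal F_\infty\subseteq\mathcal K$. $\blacksquare$

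### A.3 Proof of Theorem 2

(i) Fix an edge $(s,j,\sigma)$. By (A.1), $\mathcal F_k^s\subseteq\mathcal F_{k-1}^s\oplus\mathcal N_{k-1}^s$. By (6), $A_\sigma\mathcal N_{k-1}^s\subseteq\mathcal N_k^j\subseteq\lambda\mathcal W_\sigma$. Since $\mathcal W_\sigma$ is convex,

$$
A_\sigma\mathcal F_k^s\oplus(1-\lambda)\mathcal W_\sigma
\subseteq A_\sigma\mathcal F_{k-1}^s\oplus\lambda\mathcal W_\sigma\oplus(1-\lambda)\mathcal W_\sigma
=A_\sigma\mathcal F_{k-1}^s\oplus\mathcal W_\sigma\subseteq\mathcal F_k^j .
$$

Dividing by $1-\lambda$ gives $A_\sigma\mathcal D^s\oplus\mathcal W_\sigma\subseteq\mathcal D^j$.

(ii) The multi-set $\mathcal D$ is nonempty, compact and invariant, so $\mathcal F_\infty\subseteq\mathcal D$ by Theorem 1(iii). Also,

$$
\mathcal D\subseteq\mathcal F_k\oplus\tfrac\lambda{1-\lambda}\mathcal F_k\subseteq\mathcal F_\infty\oplus\mathbb B(\epsilon).
$$

To find a suitable pair, note that (A.2) gives $\mathcal F_k\subseteq\mathcal F_\infty\subseteq\mathbb B(\epsilon_0)$ for all $k$. Choose $\lambda$ with $\lambda\epsilon_0/(1-\lambda)\le\epsilon$. Each $\lambda\mathcal W_\sigma$ is a neighbourhood of the origin, so (4) gives (6) for all large $k$. $\blacksquare$

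### A.4 Proof of Theorem 3

Since $\mathbb B(\delta)\subseteq\mathcal X\subseteq\mathbb B(c)$, we have $\delta\le\Gamma_0c$, so $\bar k\ge0$. By (7), a multi-set $\mathcal S$ lies in $\mathcal B_{l+1}$ exactly when $\mathcal S\subseteq\mathcal X$ and $\Phi(\mathcal S)\subseteq\mathcal B_l$. By induction,

$$
\mathcal S\subseteq\mathcal B_l\iff\Phi^t(\mathcal S)\subseteq\mathcal X\ \text{ for } t=0,\dots,l. \tag{A.5}
$$

(i) Let $\mathcal S\subseteq\mathcal X$, so that $\mathcal S\subseteq\mathcal F_0\oplus\mathbb B(c)$. For every integer $t>\bar k$, Fact 1 and (3) give

$$
\Phi^t(\mathcal S)\subseteq\mathcal F_t\oplus\mathbb B(\Gamma_0\rho_0^t\,c)\subseteq\mathcal F_\infty\oplus\mathbb B(\delta)\subseteq\mathcal X .
$$

In (A.5), the conditions with $t>\bar k$ thus follow from the one with $t=0$. Hence $\mathcal B_l=\mathcal B_{\bar k}$ for all $l\ge\bar k$.

(ii) The inclusion $\mathcal B_{\bar k}\subseteq\mathcal B_{\bar k+1}$ says that $\mathcal B_{\bar k}\subseteq\mathcal X$ and $\Phi(\mathcal B_{\bar k})\subseteq\mathcal B_{\bar k}$. So $\mathcal B_{\bar k}$ is admissible and invariant. Any admissible invariant $\mathcal S$ satisfies $\Phi^t(\mathcal S)\subseteq\mathcal S\subseteq\mathcal X$ for all $t$, and therefore lies in $\mathcal B_{\bar k}$ by (A.5). $\blacksquare$

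## References

Artstein, Z., Raković, S. V., 2008. Feedback and invariance under uncertainty via set-iterates. *Automatica* 44, 520–525.

Athanasopoulos, N., Jungers, R. M., 2018. Combinatorial methods for invariance and safety of hybrid systems. *Automatica* 98, 130–140.

[ASJ] Athanasopoulos, N., Smpoukis, K., Jungers, R. M., 2017. Invariance in constrained switching systems. arXiv:1702.00598. Statement numbers refer to the version of February 2017.

Blanchini, F., Miani, S., 2008. *Set-Theoretic Methods in Control*. Birkhäuser.

Dai, X., 2012. A Gel'fand-type spectral radius formula and stability of linear constrained switching systems. *Linear Algebra and its Applications* 436, 1099–1113.

Della Rossa, M., Egidio, L. N., Jungers, R. M., 2022. Stability of switched affine systems: arbitrary and dwell-time switching. arXiv:2203.06968.

Hutchinson, J. E., 1981. Fractals and self similarity. *Indiana University Mathematics Journal* 30, 713–747.

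Jungers, R. M., 2009. *The Joint Spectral Radius: Theory and Applications*. Springer.

Kolmanovsky, I., Gilbert, E. G., 1998. Theory and computation of disturbance invariant sets for discrete-time linear systems. *Mathematical Problems in Engineering* 4, 317–367.

Liberzon, D., 2003. *Switching in Systems and Control*. Birkhäuser.

Mauldin, R. D., Williams, S. C., 1988. Hausdorff dimension in graph directed constructions. *Transactions of the American Mathematical Society* 309, 811–829.

Philippe, M., Essick, R., Dullerud, G. E., Jungers, R. M., 2016. Stability of discrete-time switching systems with constrained switching sequences. *Automatica* 72, 242–250.

Raković, S. V., 2007. Minkowski algebra and Banach contraction principle in set invariance for linear discrete time systems. In: *46th IEEE Conference on Decision and Control*.

Raković, S. V., Kerrigan, E. C., Kouramas, K. I., Mayne, D. Q., 2005. Invariant approximations of the minimal robust positively invariant set. *IEEE Transactions on Automatic Control* 50, 406–410.

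Sun, J., Xue, H., Zhao, Y., 2025. Explicit bounds on the Hausdorff distance for truncated mRPI sets via norm-dependent contraction rates. arXiv:2511.18374.

Wang, K., Axehill, D., 2026. The maximal robust positively invariant set for linear difference inclusions. arXiv:2609.39499.
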